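# Smooth Continuation into the Infeasible Region: the Exact Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

A penalty function is evaluated at infeasible points, so an objective function which is given only on the feasible region must first be continued outside it. This paper determines how much smoothness is lost in doing so. For data which satisfy Whitney's compatibility conditions of order $s>2$ on an arbitrary closed subset of $R^n$, the worst loss in the Euclidean Hölder seminorm is shown to be a factor $n^{(s-2)/2}$, to within constants depending only on $s$. In particular the factor for a Lipschitz continuous hessian is $\sqrt n$. The extremal example is built from the Powell/Hestenes/Rockafellar penalty term, and a loss of order at least $n^{1/3}$ occurs even when the only constraint is a two-sided bound. For two continuous derivatives the dimension causes no loss: Whitney's $C^2$ extension theorem is proved for real functions on any separable Hilbert space, with an absolute constant. These are existence theorems, and no bound on the cost of evaluating the continuation is claimed.

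## 1. Introduction

Fletcher (1975) treats the problem

$$\text{minimize } F(x)\quad\text{subject to } c_i(x)\geqslant 0,\quad i=1,\ldots,m, \tag{1.1}$$

by repeated unconstrained minimization of

$$\Phi(x,\theta,S)=F(x)+\tfrac12\sum_i\sigma_i\,(c_i(x)-\theta_i)_-^2, \tag{1.2}$$

where $a_-=\min(a,0)$. Among the objections that he weighs are that the hessian of $\Phi$ has jumps, and that $F$ may be undefined at the infeasible points where $\Phi$ is needed. His remedy for the second is to continue $F$ smoothly, and he reports having met no problem in which this could not be done. The merit of (1.2) lies in its conditioning, however, so it matters how large the derivatives of the continuation have to be when there are many variables. It will be shown that the two objections are closely linked. Bounded second derivatives, which the penalty term has, are exactly as much smoothness as can be preserved independently of the dimension.

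To make the question precise, let $H$ be $R^n$ or $\ell_2$, with the Euclidean norm, and let the feasible region be any non-empty closed set $E\subset H$. Write $s=p+\alpha$, where $p\geqslant0$ is an integer and $0<\alpha\leqslant1$, and for $f\in C^p(H)$ put

$$[f]_s=\sup_{x\ne x'}\frac{\|D^pf(x)-D^pf(x')\|}{|x-x'|^{\alpha}} .$$

Thus $[f]_2$ and $[f]_3$ are the Lipschitz constants of the gradient and the hessian. The value and derivatives of $F$ at a feasible point $y$ are recorded in a polynomial $P_y$ of degree at most $p$. The family $P=(P_y)_{y\in E}$ is called a *field* of degree $p$. A *continuation* of $P$ is a function $f\in C^p(H)$ whose Taylor polynomial of degree $p$ at each $y\in E$ is $P_y$. Let $\|P\|_s$ be the least $M$ such that

$$|P_y(x)-P_z(x)|\leqslant M(|x-y|+|x-z|)^s\qquad x\in H,\quad y,z\in E. \tag{1.3}$$

By Taylor's theorem $\|P\|_s\leqslant2[f]_s$ for any continuation $f$, so (1.3) is a necessary condition. The theorem of Whitney (1934), in the form due to Glaeser (1958), says that in $R^n$ it is sufficient. That is to say, there is a least number $W(n,s)$ such that every field with $\|P\|_s<\infty$, on every $E\subset R^n$, has a continuation with $[f]_s\leqslant W(n,s)\|P\|_s$.

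For $s\leqslant2$ it is known that $W(n,s)$ is bounded in $n$. This is due to McShane (1934) for $s\leqslant1$ and to Wells (1973) for $s=2$; see also Le Gruyer (2009) and Azagra & Mudarra (2021). For $s>2$ the classical construction gives bounds which are exponential in $n$. The best previous result known to me is that of Chang (2017), who obtains a polynomial bound, of order $n^{5k/2}$ for $C^k$ functions, using norms based on partial derivatives. In Hilbert space Wells showed that Whitney's theorem is false for $C^3$ functions, and a related obstruction to approximation was found by Nemirovskii & Semenov (1973). The theorem is true there for $C^1$ functions (Jiménez-Sevilla & Sánchez-González, 2013). So far as I know the $C^2$ case has remained undecided, although this is the smoothness on which the theory of (1.2) rests. Within optimization, Norkin (2023) handles undefined objective functions by a continuation which is only Lipschitz continuous.

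The first main result of this paper is that

$$c\,n^{(s-2)/2}\leqslant W(n,s)\leqslant C\,n^{(s-2)/2}\qquad s>2, \tag{1.4}$$

where $c$ and $C$ are positive and depend only on $s$. The upper bound is proved in Section 2. The new step is Lemma 1, which joins polynomials of any degree so that two derivatives of the error are controlled independently of $n$. In Section 3 the lower bound is derived from the penalty term of (1.2), and a convex example is given. Section 4 contains the second main result, that Whitney's $C^2$ theorem holds in $\ell_2$. Some consequences and limitations are discussed in Section 5.

The following notation is used. The distance from $x$ to $E$ is $d(x)$, derivatives are measured in the operator norm of multilinear forms, and

$$\delta_hf(x)=\tfrac12\{f(x+h)+f(x-h)\}-f(x).$$

The letters $c,C$ denote positive constants which depend only on $s$ and on the order of any derivative being estimated. They never depend on $n$ or $E$. If a polynomial $Q$ of degree at most $p$ is bounded by $K$ on the ball of centre $x$ and radius $r$, then restriction to lines and polarization give $\|D^kQ(x)\|\leqslant CKr^{-k}$. Taking $r=|x-y|+|x-z|$ shows that

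$$\|D^k(P_y-P_z)(x)\|\leqslant C\|P\|_s(|x-y|+|x-z|)^{s-k}\qquad 0\leqslant k\leqslant p. \tag{1.5}$$

Conversely the usual Whitney conditions $\|D^k(P_y-P_z)(y)\|\leqslant M|y-z|^{s-k}$, $0\leqslant k\leqslant p$, imply $\|P\|_s\leqslant3M$, by expansion about $y$.

## 2. Continuation Results in $n$ Variables

Gaussian averaging over unit distance costs a factor $\sqrt n$ for each derivative that it creates. To reach the exponent in (1.4), the first two derivatives must therefore be obtained by other means. Convex envelopes do this when $p=1$, but they do not commute with the addition of polynomials of higher degree. In the following lemma they are replaced by the largest solution of a system of difference inequalities. The device of comparing such a solution with an average of its translates is borrowed from the regularity theory of envelopes (Bedford & Taylor, 1976; Kirchheim & Kristensen, 2001).

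**LEMMA 1.** *Let $\|P\|_s\leqslant1$ and $t>0$. Then there is a continuous function $f_t$ on $H$ such that for all $x\in H$, $z\in E$ and $|h|\leqslant t$,*

$$|(f_t-P_z)(x)|\leqslant C(t+|x-z|)^s,\qquad |\delta_h(f_t-P_z)(x)|\leqslant C|h|^2t^{-2}(t+|x-z|)^s. \tag{2.1}$$

*Proof.* The polynomials $t^{-s}P_y(t\,\cdot)$ form a field on $E/t$ with the same norm, so it may be assumed that $t=1$. Put

$$w_y(x)=(1+|x-y|^2)^{s/2},\qquad \omega(x)=\inf_{y\in E}w_y(x)\geqslant1 .$$

Throughout the proof $h$ and $k$ are non-zero vectors of length at most 1. There is a constant $\kappa\geqslant1$, depending only on $s$, such that $Q=P_y-P_z$ satisfies

$$|Q|\leqslant\kappa(w_y+w_z),\quad |\delta_hQ|\leqslant\kappa|h|^2(w_y+w_z),\quad |\delta_h\delta_kQ|\leqslant\kappa|h|^2|k|^2(w_y+w_z), \tag{2.2}$$

and such that $|\delta_hw_y|\leqslant\kappa|h|^2w_y$. Indeed (1.3) bounds $Q$ by $C(w_y+w_z)(x)$ within distance 3 of $x$, so $D^2Q$ and $D^4Q$ have such a bound within distance 2. Also $\|D^2w_y\|\leqslant Cw_y$, and $w_y$ changes by a bounded factor over unit distance.

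Consider any family of functions $u_y$ with $|u_y-u_z|\leqslant\gamma(w_y+w_z)$, where $\gamma>0$, and define its envelopes

$$u^+=\inf_y\,(u_y+2\gamma w_y),\qquad u^-=\sup_y\,(u_y-2\gamma w_y).$$

Because $u_y+2\gamma w_y\geqslant u_z-\gamma w_z+\gamma w_y$, both are finite and $u^-\leqslant u^+$. Choosing $z$ with $w_z(x)\leqslant\frac43\omega(x)$ in the same inequality shows that the infimum at $x$ may be restricted to

$$Y(x)=\{y\in E: w_y(x)\leqslant4\omega(x)\},$$

and likewise for the supremum. An index which is nearly optimal at $x$ may be used as a trial index at $x\pm h$. Hence

$$\begin{aligned}\delta_hu^+(x)&\leqslant\sup_{y\in Y(x)}\delta_hu_y(x)+8\gamma\kappa|h|^2\omega(x),\\ \delta_hu^-(x)&\geqslant\inf_{y\in Y(x)}\delta_hu_y(x)-8\gamma\kappa|h|^2\omega(x).\end{aligned} \tag{2.3}$$

Let $U$ and $L$ be the upper and lower envelopes of the family $P_y$, with $\gamma=\kappa$. For each $h$ let $b_h$ and $a_h$ be the upper and lower envelopes of the family $\delta_hP_y$, with $\gamma=7\kappa^2|h|^2$. For any $z\in E$, (2.2) and (2.3) give

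$$\delta_hU\leqslant\delta_hP_z+13\kappa^2|h|^2w_z,\qquad \delta_hL\geqslant\delta_hP_z-13\kappa^2|h|^2w_z .$$

The coefficient of $w_z$ in the definitions of $a_h$ and $b_h$ has magnitude $14\kappa^2|h|^2$, so it follows that

$$\delta_hU\leqslant b_h,\qquad \delta_hL\geqslant a_h+|h|^2\omega. \tag{2.4}$$

Applying (2.3) to $a_h$ and $b_k$, and using the last part of (2.2), gives

$$\delta_ka_h-\delta_hb_k\geqslant-(8\kappa+112\kappa^3)|h|^2|k|^2\omega\geqslant-120\kappa^3|h|^2|k|^2\omega. \tag{2.5}$$

Now let $\mathscr G$ be the set of all real functions $g$ on $H$ such that $g\leqslant U$ and $\delta_hg\geqslant a_h$ for every $h$. By (2.4) it contains $L$. Let $f$ be its pointwise supremum, so that $L\leqslant f\leqslant U$. The averaging operator $1+\delta_h$ preserves order, so every $g\in\mathscr G$ satisfies $g\leqslant(1+\delta_h)f-a_h$. Therefore $f\in\mathscr G$.

To bound the second differences of $f$ from above, fix $k$ and put

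$$g=(1+\delta_k)f-b_k,\qquad \mu=120\kappa^3|k|^2 .$$

Then $g\leqslant(1+\delta_k)U-b_k\leqslant U$ by (2.4). Since $\delta_h$ and $\delta_k$ commute, (2.5) gives

$$\delta_hg\geqslant(1+\delta_k)a_h-\delta_hb_k\geqslant a_h-\mu|h|^2\omega .$$

The deficit here is made good by the surplus of $L$ in (2.4), so that $(g+\mu L)/(1+\mu)\in\mathscr G$. This function is therefore at most $f$. On rearranging, and recalling that $f\in\mathscr G$, there follows

$$a_k\leqslant\delta_kf\leqslant b_k+\mu(f-L). \tag{2.6}$$

For every $z$ the definitions give

$$P_z-2\kappa w_z\leqslant L\leqslant f\leqslant U\leqslant P_z+2\kappa w_z,$$

$$a_k\geqslant\delta_kP_z-14\kappa^2|k|^2w_z,\qquad b_k\leqslant\delta_kP_z+14\kappa^2|k|^2w_z .$$

Together with (2.6) these prove (2.1). Finally, on any ball of radius 1 the function $f+K|x|^2$ is bounded, and is midpoint convex when $K$ is large. Hence $f$ is continuous. □

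The remaining derivatives can now be supplied by averaging. Let

$$N_0=N_1=1,\qquad N_k=n^{(k-2)/2}\quad k\geqslant2, \tag{2.7}$$

and note that $N_jN_k\leqslant N_{j+k}$.

**LEMMA 2.** *Let $H=R^n$, $\|P\|_s\leqslant1$ and $t>0$. Then there are $C^\infty$ functions $g_t$ and $\chi_t$ such that for all $k\geqslant0$, $x\in H$ and $z\in E$,*

$$\|D^k(g_t-P_z)(x)\|\leqslant CN_kt^{-k}(t+|x-z|)^s, \tag{2.8}$$

$$\chi_t=1\text{ where }d\leqslant t,\qquad\chi_t=0\text{ where }d\geqslant2t,\qquad\|D^k\chi_t\|\leqslant CN_kt^{-k}. \tag{2.9}$$

*Proof.* For (2.8) it is again enough to take $t=1$. Write $\Gamma_\rho u(x)=\mathbb E\,u(x+\rho Z)$, where $Z$ is a standard normal vector. Choose $\beta_1,\ldots,\beta_{p+1}$ so that $\sum_j\beta_j=1$ and $\sum_j\beta_jj^i=0$ for $1\leqslant i\leqslant p$. The operator $T=\sum_j\beta_j\Gamma_{j/\sqrt n}$ leaves polynomials of degree at most $p$ unchanged. Put $g_1=Tf_1$, so that $g_1-P_z=Tr$, where $r=f_1-P_z$.

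For $\rho=j/\sqrt n$ all moments of $\rho|Z|$ are bounded independently of $n$, so the case $k=0$ follows from (2.1). If $v$ is a unit vector and $u$ is continuous with polynomial growth, then

$$\partial_v^i\Gamma_\rho u(x)=\rho^{-i}\,\mathbb E\{\mathrm{He}_i(v^TZ)\,u(x+\rho Z)\},$$

where $\mathrm{He}_i$ is the Hermite polynomial. For $k\geqslant2$ take $i=k-2$ and $u=\delta_{\varepsilon v}r$. Then (2.1) and the Cauchy–Schwarz inequality give

$$|\delta_{\varepsilon v}\,\partial_v^{k-2}\Gamma_\rho r(x)|\leqslant C\varepsilon^2N_k(1+|x-z|)^s .$$

Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ proves (2.8) for $k\geqslant2$. The case $k=1$ follows from the cases $k=0$ and $k=2$ by Taylor's theorem on a segment of unit length.

For (2.9), apply what has just been proved to the field of constants $P_y=d(y)$, defined for all $y\in R^n$, with $s=1$ and $z=x$. This gives for each $\tau>0$ a $C^\infty$ function $d_\tau$ with $|d_\tau-d|\leqslant C_0\tau$ and $\|D^kd_\tau\|\leqslant CN_k\tau^{1-k}$ for $k\geqslant1$. Take $\tau=t/(4C_0)$ and $\chi_t=\vartheta(d_\tau/t)$, where $\vartheta$ is a fixed smooth function equal to 1 below $5/4$ and to 0 above $7/4$. The chain rule and the inequality $N_jN_k\leqslant N_{j+k}$ complete the proof. □

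The different scales are joined by the standard dyadic argument. It is stated for general $H$ because it is needed again in Section 4.

**LEMMA 3.** *Let $\|P\|_s\leqslant1$, and let $1=N_0\leqslant\cdots\leqslant N_{p+1}$ be any numbers with $N_jN_k\leqslant N_{j+k}$. Suppose that for every $t>0$ there are $C^\infty$ functions satisfying (2.8) and (2.9) for $k\leqslant p+1$. Then $P$ has a continuation $f$ which is $C^\infty$ off $E$, and $[f]_s\leqslant CN_p^{1-\alpha}N_{p+1}^{\alpha}$.*

*Proof.* For each integer $j$ let

$$\pi_j=\chi_{2^j}-\chi_{2^{j-1}}. \tag{2.10}$$

Then $\pi_j$ is supported where $2^{j-1}\leqslant d\leqslant2^{j+1}$, and $\sum_j\pi_j=1$ off $E$. Define $f=\sum_j\pi_jg_{2^j}$ off $E$, and $f(y)=P_y(y)$ on $E$. If $x\notin E$ and $|x-z|\leqslant2d(x)$, Leibniz's rule applied to $f-P_z=\sum_j\pi_j(g_{2^j}-P_z)$ gives

$$\|D^k(f-P_z)(x)\|\leqslant CN_k\,d(x)^{s-k}\qquad k\leqslant p+1. \tag{2.11}$$

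For $k\leqslant p$ let $f^{(k)}(x)$ denote $D^kf(x)$ off $E$ and $D^kP_x(x)$ on $E$. By (2.11) and (1.5),

$$\|f^{(k)}(x)-D^kP_z(x)\|\leqslant CN_k|x-z|^{s-k}\qquad\text{for all }x\in H,\ z\in E. \tag{2.12}$$

When $k<p$ this shows that $f^{(k)}$ has derivative $f^{(k+1)}(z)$ at $z$, and when $k=p$ it shows continuity at $z$. So $f$ is a continuation.

Let $r=|x-x'|>0$ and $\Delta=\|D^pf(x)-D^pf(x')\|$. If $r\geqslant d(x)/2$, choose $z\in E$ with $|x-z|\leqslant3r$. Since $D^pP_z$ is constant, (2.12) gives $\Delta\leqslant CN_pr^\alpha$. If $r<d(x)/2$, then (2.12) gives $\Delta\leqslant CN_pd(x)^\alpha$, and integrating (2.11) along the segment gives $\Delta\leqslant CN_{p+1}d(x)^{\alpha-1}r$. The geometric mean of these two bounds, with weights $1-\alpha$ and $\alpha$, is $CN_p^{1-\alpha}N_{p+1}^\alpha r^\alpha$. □

**THEOREM 1.** *Let $s=p+\alpha>2$, and let $P$ be a field of degree $p$ on a closed set $E\subset R^n$, with $\|P\|_s<\infty$. Then $P$ has a continuation $f$ which is $C^\infty$ off $E$ and satisfies*

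$$[f]_s\leqslant C\,n^{(s-2)/2}\,\|P\|_s ,$$

*where $C$ depends only on $s$.*

*Proof.* Normalize $P$ and combine Lemmas 2 and 3. Since $p\geqslant2$, (2.7) gives $N_p^{1-\alpha}N_{p+1}^\alpha=n^{(s-2)/2}$. □

## 3. Lower Bounds from the Penalty Term

For the constraints $x_i\geqslant0$, with no shifts and equal weights, the penalty term in (1.2) is a multiple of

$$q(x)=\sum_{i=1}^n(x_i)_-^2 ,$$

which is the squared distance to the non-negative orthant. The use of the orthant as an obstruction to smoothness is due to Wells (1973). The exact power of $n$ will be extracted here by the replacement method of Lindeberg (1922). Throughout this section $s>2$.

Let $B$ be binomial with parameters $p+1$ and $\frac12$. Let $\xi$ and $\eta$ be distributed as $B-1$ conditional on $B$ being even and odd respectively. Then for any function $u$,

$$\mathbb Eu(\xi)-\mathbb Eu(\eta)=2^{-p}\sum_{j=0}^{p+1}(-1)^j\binom{p+1}{j}u(j-1),$$

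which vanishes for polynomials of degree at most $p$. Also $\eta\geqslant0$, whereas $\xi=-1$ with probability $2^{-p}$ and $\xi\geqslant0$ otherwise.

Let $X$ and $Y$ be vectors of $n$ independent copies of $\xi$ and $\eta$, and let $h>0$. Change $hX$ into $hY$ one component at a time, expanding $f$ about zero in the component being changed. The Taylor polynomials contribute nothing, and each remainder is at most $C[f]_sh^s$. Hence

$$|\mathbb Ef(hX)-\mathbb Ef(hY)|\leqslant C[f]_s\,nh^s. \tag{3.1}$$

**THEOREM 2.** *Let $s>2$. If $f\in C^p(R^n)$ vanishes where $q=0$ and is at least 1 where $q\geqslant1$, then $[f]_s\geqslant c\,n^{(s-2)/2}$. Consequently (1.4) holds.*

*Proof.* Suppose that $M=[f]_s$ is finite, and take $h^2=2^{p+1}/n$. Then $f(hY)=0$. The variable $q(hX)$ has mean 2, and is $h^2$ times a binomial variable with parameters $n$ and $2^{-p}$. By Chernoff's inequality the probability $\varepsilon$ that $q(hX)<1$ is at most $\exp(-2^{-p-3}n)$.

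All derivatives of $f$ up to order $p$ vanish on the orthant. Expansion about the nearest point of the orthant therefore gives $f\geqslant-M$ wherever $q<1$. So (3.1) yields

$$1-\varepsilon-M\varepsilon\leqslant CMn^{1-s/2}.$$

Since $1-\varepsilon\geqslant c$ and $\varepsilon\leqslant Cn^{1-s/2}$, the first assertion follows.

Now let $E=\{q=0\}\cup\{q\geqslant1\}$, with $P_y=0$ on the first part and $P_y=1$ on the second. The two parts are unit distance apart, so $\|P\|_s\leqslant1$, and every continuation satisfies the hypothesis. This gives the lower bound in (1.4), and Theorem 1 gives the upper bound. □

The same calculation gives the exact price of removing the jumps from (1.2). Fix a $C^\infty$ function $\varphi$ of one variable, with $\varphi(a)=0$ for $a\geqslant0$ and $\varphi(a)=a^2$ for $a\leqslant-1$. Because $\sum_i|v_i|^k\leqslant|v|^k$ for $k\geqslant2$, there follows

$$\Big\|D^k\sum_i\varphi(x_i)\Big\|\leqslant C\qquad k\geqslant2. \tag{3.2}$$

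**COROLLARY 1.** *Let $s>2$ and $\varepsilon>0$. The infimum of $[f]_s$ over functions with $|f-q|\leqslant\varepsilon$ on $R^n$ lies between $c(n/\varepsilon)^{(s-2)/2}$ and $C(n/\varepsilon)^{(s-2)/2}$.*

*Proof.* If $h^2=2^{p+2}\varepsilon/n$ then $\mathbb Eq(hX)=4\varepsilon$ and $q(hY)=0$. So (3.1) gives $2\varepsilon\leqslant C[f]_snh^s$, which is the lower bound. The function $f=h^2\sum_i\varphi(x_i/h)$ has $|f-q|\leqslant Cnh^2$, and $[f]_s\leqslant Ch^{2-s}$ by (3.2) with $k=p$ and $k=p+1$. Taking $h^2=c\varepsilon/n$ gives the upper bound. □

The feasible region in Theorem 2 is not convex. The next result shows that convexity does not restore independence of the dimension.

**THEOREM 3.** *Let $p\geqslant2$. On the region $0\leqslant x_0\leqslant1$ of $R^{n+1}$ the function*

$$F(x_0,x)=x_0^{p-1}\sum_{i=1}^n\varphi(x_i)$$

*has $\|D^{p+1}F\|\leqslant C$. Every $f\in C^p(R^{n+1})$ which agrees with $F$ on this region has $[f]_{p+1}\geqslant c\,n^{(p-1)/(p+1)}$.*

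*Proof.* In each non-zero term of $D^{p+1}F$ the sum is differentiated at least twice, so the first assertion follows from (3.2). Let $M=[f]_{p+1}$. Expansion in $x_0$ about zero gives

$$\Big|f(t,x)-t^{p-1}\sum_i\varphi(x_i)\Big|\leqslant Mt^{p+1}\qquad t>0 .$$

Applying (3.1) to $f(t,\cdot)$, with $h=1$ and $s=p+1$, gives $2^{-p}nt^{p-1}\leqslant2Mt^{p+1}+CMn$. The result follows on taking $t=n^{1/(p+1)}$. □

In particular, take $p=2$ and let $x$ range over $\ell_2$. This gives an objective function with a Lipschitz hessian on a region defined by one two-sided bound. By restriction to the first $n$ coordinates, it has no continuation with a globally Lipschitz hessian.

## 4. Two Derivatives: Continuation in Hilbert Space

Letting $n\to\infty$ in Theorem 2 shows that (1.3) is not sufficient in $\ell_2$ for any $s>2$. It remains to consider a hessian which is continuous but has no prescribed modulus of continuity. In this section $H$ is $R^n$ or $\ell_2$, derivatives are in the sense of Fréchet, and all constants are absolute. Two published results are used.

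(A) A field of degree 1 with $\|P\|_2\leqslant1$ has a continuation with $[f]_2\leqslant C$. Wells (1973) proves that values $f(y)$ and gradients $g(y)$ on $E$ can be continued with $[f]_2\leqslant M$ provided that, for all $y,z\in E$,

$$f(z)\leqslant f(y)+\tfrac12\langle g(y)+g(z),z-y\rangle+\tfrac M4|z-y|^2-\tfrac1{4M}|g(z)-g(y)|^2 .$$

By (1.5) this holds with $M=C$.

(B) If $u$ is bounded and 1-Lipschitz, there is a function $f$ with $|f-u|\leqslant1$, $|\nabla f|\leqslant1$ and $[f]_2\leqslant1$. This is the regularization of Lasry & Lions (1986), with parameters 2 and 1.

Corollary 1 rules out any smoothing that makes the hessian Hölder continuous uniformly in $n$. The way round this is to discard a small tail of the coordinates of $x$, in a manner which depends on $x$. Maps of this kind go back to Moulis (1971). Here the construction is used twice, the first use providing the cut-off functions which allow the second to follow the tail of the gradient as well.

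**LEMMA 4.** (i) *If $u$ is 1-Lipschitz on $H$, there is a $C^\infty$ function $\chi:H\to[0,1]$ which is 0 where $u\leqslant1$ and 1 where $u\geqslant2$, with $\|D\chi\|,\|D^2\chi\|\leqslant C$.*

(ii) *If $[f]_2\leqslant1$ and $\varepsilon>0$, there is a $C^\infty$ function $g$ with $|g-f|\leqslant\varepsilon$ and $\|D^2g\|\leqslant C$ on $H$.*

*Proof.* Let $(e_i)$ be the standard basis, and let $\Pi_i$ project onto the coordinates of index $i$ or more. Given $f$ with $[f]_2\leqslant1$, put

$$\bar f(x)=\mathbb Ef\Big(x+\sum_i2^{-i}\xi_ie_i\Big),$$

where the $\xi_i$ are independent, with a smooth even density supported in $[-1,1]$. Then $[\bar f]_2\leqslant1$ and $|\bar f-f|\leqslant\frac12$, and any bound on $|\nabla f|$ is inherited by $\bar f$. On each finite-dimensional coordinate subspace $\bar f$ is a convolution with a smooth kernel, and so is $C^\infty$.

Suppose that $\tau_1\geqslant\tau_2\geqslant\cdots$ are continuous functions which tend pointwise to zero and satisfy

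$$|\Pi_ix|\leqslant4\quad\text{and}\quad|\Pi_i\nabla\bar f(x)|\leqslant4\qquad\text{whenever }\tau_i(x)\leqslant2. \tag{4.1}$$

Suppose also that $\chi_i:H\to[0,1]$ are $C^\infty$ functions, equal to 0 where $\tau_i\leqslant1$ and to 1 where $\tau_i\geqslant2$, whose first two derivatives are bounded by $C$. Define

$$R(x)=\sum_i\chi_i(x)\,x_ie_i .$$

Near any point only finitely many terms are non-zero. Hence $R$ is $C^\infty$ and locally takes values in a finite-dimensional coordinate subspace, so that $\bar f\circ R$ is $C^\infty$. The derivatives of $R$ are

$$DR\,v=\sum_i(\chi_iv_i+x_iD\chi_iv)e_i,\qquad D^2R[v,v]=\sum_i(2v_iD\chi_iv+x_iD^2\chi_i[v,v])e_i .$$

Fix $x$, and let $l$ be the first index with $\tau_l(x)\leqslant2$. For $i<l$ the function $\chi_i$ equals 1 near $x$. Therefore $R(x)-x$ and $D^2R(x)[v,v]$ lie in the range of $\Pi_l$. By (4.1),

$$|R(x)-x|\leqslant4,\qquad\|DR(x)\|\leqslant C,\qquad\|D^2R(x)\|\leqslant C,\qquad|\Pi_l\nabla\bar f(R(x))|\leqslant8 .$$

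Taylor's theorem now gives $|\bar f(R(x))-\bar f(x)|\leqslant16+8$. The chain rule, applied within the finite-dimensional subspace, gives

$$D^2(\bar f\circ R)[v,v]=D^2\bar f[DR\,v,DR\,v]+\langle\Pi_l\nabla\bar f(R(x)),D^2R[v,v]\rangle .$$

Thus

$$|\bar f\circ R-f|\leqslant25,\qquad\|D^2(\bar f\circ R)\|\leqslant C. \tag{4.2}$$

To prove (i), let $f$ be given by (B). Since $|\nabla\bar f|\leqslant1$, condition (4.1) holds for $\tau_i=|\Pi_ix|$, and $\chi_i$ can be taken to be a fixed smooth function of $|\Pi_ix|^2$. So every bounded 1-Lipschitz function is within 26 of a $C^\infty$ function whose first two derivatives are bounded by $C$. A fixed change of scale reduces 26 to $\frac14$. Apply this to $u$ truncated to $[0,3]$, and compose with a smooth function which rises from 0 at $5/4$ to 1 at $7/4$.

To prove (ii), take

$$\tau_i(x)=\tfrac12\big(|\Pi_ix|+|\Pi_i\nabla\bar f(x)|\big).$$

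These functions satisfy (4.1) and are 1-Lipschitz, so the $\chi_i$ are provided by (i). Hence (4.2) holds for every $f$ with $[f]_2\leqslant1$. Applying it to $\rho^{-2}f(\rho\,\cdot)$, where $25\rho^2=\varepsilon$, and scaling back gives (ii). □

**LEMMA 5.** *A field of degree 1 on $E$ with $\|P\|_2<\infty$ has a continuation $f$ which is $C^\infty$ off $E$ and has $[f]_2\leqslant C\|P\|_2$.*

*Proof.* Let $\|P\|_2=1$. By Lemma 4(ii), the continuation given by (A) is within $t^2$ of a $C^\infty$ function $g_t$ with $\|D^2g_t\|\leqslant C$. Then (2.8) holds with $s=2$ and $N_k=1$ for $k=0$ and $k=2$, and hence for $k=1$. Lemma 4(i), applied to the distance function after scaling, gives (2.9) for $k\leqslant2$. The result follows from Lemma 3. □

A standard partition of unity is also needed. Suppose that a ball is assigned about each point of $H$. By separability, countably many of these balls $B_i$ can be chosen so that the concentric open balls of half the radius cover $H$. Let $\beta_i:H\to[0,1]$ be smooth and radial, equal to 1 on the half ball and supported in the interior of $B_i$. Then

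$$\psi_i=\beta_i\prod_{j<i}(1-\beta_j) \tag{4.3}$$

is a locally finite $C^\infty$ partition of unity, and each $\psi_i$ has bounded derivatives.

For a field of degree 2, write $A_y$ for the hessian of $P_y$, and define $\|P\|_2$ by (1.3) with $s=2$. The derivation of (1.5) is still valid, and in particular $\|A_y-A_z\|\leqslant C\|P\|_2$.

**THEOREM 4.** *Let $E$ be a closed subset of $H=R^n$ or $\ell_2$, and let $P$ be a field of degree 2 on $E$. Then $P$ has a continuation $f\in C^2(H)$ if and only if the following condition holds.*

(W) *For each $y\in E$ and $\varepsilon>0$, the restriction of $P$ to the points of $E$ in some ball about $y$ has $\|P\|_2\leqslant\varepsilon$.*

*The continuation can be taken to be $C^\infty$ off $E$. If also $\|P\|_2<\infty$ on the whole of $E$, it can be chosen so that $\|D^2f(x)-A_y\|\leqslant C\|P\|_2$ for all $x\in H$ and $y\in E$, where $C$ is an absolute constant.*

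*Proof.* Necessity follows from Taylor's theorem on a ball in which $D^2f$ has small oscillation. Assume therefore that (W) holds. Call a function $g$ *$\varepsilon$-accurate* if

(a) $g\in C^1(H)$, and $g$ is $C^\infty$ off $E$;

(b) $g$ has the same value and gradient as $P_y$ at each $y\in E$;

(c) each $y\in E$ has a neighbourhood in which $\|D^2g-A_y\|\leqslant\varepsilon$ off $E$.

The plan is to construct such functions for every $\varepsilon$, and then to pass from one to the next in shrinking neighbourhoods of $E$.

About each point of $E$ take a closed ball on which $\|P\|_2\leqslant\varepsilon$, and about each other point take a closed ball disjoint from $E$. Form the partition (4.3). If $B_i$ misses $E$, put $g_i=0$. Otherwise let $y_i\in E$ be its centre. The polynomials $P_y-P_{y_i}$, $y\in E\cap B_i$, have hessians of norm at most $C\varepsilon$. Their linearizations at the respective points $y$ therefore form a field of degree 1 with norm at most $C\varepsilon$. Continue this field by Lemma 5 and add $P_{y_i}$. The result is a function $g_i$ which satisfies (a), satisfies (b) on $E\cap B_i$, and has

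$$\|D^2g_i(x)-A_y\|\leqslant C\varepsilon\qquad x\notin E,\quad y\in E\cap B_i. \tag{4.4}$$

Let $g=\sum_i\psi_ig_i$. Near a point $y\in E$ the only indices which matter are those with $y\in\operatorname{supp}\psi_i$. The corresponding $g_i$ all have the correct value and gradient at $y$, and hence so does $g$. The terms of $D^2g$ which involve $D\psi_i$ or $D^2\psi_i$ are continuous at $y$, and their sum vanishes there because $\sum_iD\psi_i=0$ and $\sum_iD^2\psi_i=0$. By (4.4), $g$ is therefore $C\varepsilon$-accurate.

Now take $\varepsilon_j=2^{-j}\varepsilon_0$, where $\varepsilon_0>0$. Let $f_j$ be $\varepsilon_j$-accurate, and put $u_j=f_{j+1}-f_j$. Then $u_j$ and $\nabla u_j$ vanish on $E$, and $\|D^2u_j\|\leqslant2\varepsilon_j$ off $E$ near each point of $E$. Any $x\notin E$ is joined to $E$ by a segment of length at most $2d(x)$ which meets $E$ only at its end. Integration along this segment shows that there is an open set $V_j$, with $E\subset V_j\subset\{d<2^{-j}\}$, such that

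$$\|D^ku_j\|\leqslant4\varepsilon_j\,d^{\,2-k}\quad\text{on }V_j\setminus E,\qquad k=0,1,2. \tag{4.5}$$

A cut-off function $\zeta_j$ for $V_j$ is obtained as follows. If $V_j=H$, take $\zeta_j=1$. Otherwise let $d'$ be the distance to $H\setminus V_j$. Lemma 4(i) provides functions $\chi_t$ and $\chi'_t$ which satisfy (2.9) for $d$ and $d'$ respectively, with $N_k=1$ and $k\leqslant2$. With $\pi_i$ as in (2.10), put

$$\zeta_j=\sum_i\pi_i\,(1-\chi'_{2^i})\ \text{ off }E,\qquad\zeta_j=1\ \text{ on }E .$$

Then $\zeta_j=1$ on the open set $\{d'>4d\}$, which contains $E$, and $\zeta_j=0$ on the open set $\{d'<d/2\}$, which contains $H\setminus V_j$. Also $\zeta_j$ is $C^\infty$, with $\|D^k\zeta_j\|\leqslant Cd^{-k}$ off $E$ for $k\leqslant2$. Hence by (4.5)

$$\|D^k(\zeta_ju_j)\|\leqslant C\varepsilon_j\,d^{\,2-k}\quad\text{on }H\setminus E,\qquad k=0,1,2. \tag{4.6}$$

Define

$$f=f_0+\sum_{j\geqslant0}\zeta_ju_j .$$

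The sum is locally finite off $E$, so $f$ is $C^\infty$ there. By (4.6), $f-f_0$ is $O(d^2)$ and its gradient is $O(d)$, so $f$ satisfies (a) and (b). For each $J$ there is a neighbourhood of $E$ in which $f=f_J+\sum_{j\geqslant J}\zeta_ju_j$. Using (c) and (4.6), and letting $J\to\infty$, it follows that for every $y\in E$

$$D^2f(x)\to A_y\qquad\text{as }x\to y,\ x\notin E. \tag{4.7}$$

It remains to differentiate $\nabla f$ at a point $y\in E$. Given $x$, let $z$ be the first point of $E$ on the segment from $x$ to $y$. Integrating (4.7) gives

$$\nabla f(x)-\nabla f(z)=A_y(x-z)+o(|x-y|),$$

while (W) and (1.5) give

$$\nabla f(z)-\nabla f(y)-A_y(z-y)=\nabla(P_z-P_y)(z)=o(|z-y|).$$

Adding these shows that $D^2f(y)=A_y$. By (W) and (1.5), $A_y$ is continuous on $E$, and together with (4.7) this shows that $f\in C^2(H)$.

Finally suppose that $0<\|P\|_2<\infty$, the case $\|P\|_2=0$ being trivial. The construction leading to (4.4) can then be applied to the whole of $E$ at once. It gives a function $f_0$ for which (c) holds on all of $H\setminus E$, with $\varepsilon_0=C\|P\|_2$. Summing (4.6) proves the last assertion. □

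Lemma 4 also yields an approximation result, which Moulis (1971) obtains under the stronger assumption that $f\in C^3$.

**COROLLARY 2.** *If $f:\ell_2\to R$ is $C^2$ and $\varepsilon>0$, there is a $C^\infty$ function $g$ with $\|D^k(g-f)\|\leqslant\varepsilon$ everywhere, for $k=0,1,2$.*

*Proof.* Form (4.3) from balls $B_i$ on which $D^2f$ has oscillation at most $\varepsilon$. Subtract from $f$ its quadratic Taylor polynomial at the centre of $B_i$. Continue the difference from $B_i$ by (A), apply Lemma 4(ii), and add the polynomial back. This gives a $C^\infty$ function $g_i$ with $\|D^2(g_i-f)\|\leqslant C\varepsilon$ on $B_i$.

The error in Lemma 4(ii) is arbitrarily small and its gradient has a fixed Lipschitz constant, so that gradient is arbitrarily small too. It can therefore be arranged that $|g_i-f|$ and $|\nabla(g_i-f)|$ are at most $2^{-i}\varepsilon/(1+\sup\|D\psi_i\|+\sup\|D^2\psi_i\|)$ on $B_i$. Then $g=\sum_i\psi_ig_i$ has the required property with $C\varepsilon$ in place of $\varepsilon$, which suffices. □

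## 5. Consequences and Discussion

These results support Fletcher's remedy under the smoothness that he assumes. Suppose that the $c_i$ are defined everywhere, and that the values and first two derivatives of $F$ are given on the feasible region and satisfy (W). Theorem 4 provides a $C^2$ objective function on the whole space with the same derivatives at every feasible point. The multipliers and second order conditions at a solution are therefore unchanged, and his local theory for (1.2) applies to the continued problem. When $\|P\|_2$ is finite, the bound on the new hessian involves neither the number of variables nor the shape of the region.

The position is different for methods whose analysis needs a Lipschitz hessian. Continuation may then cost a factor of order $\sqrt n$, and never costs more. Likewise, by Corollary 1, removing the jumps from the penalty term for $n$ simple bounds, with error $\varepsilon$, forces the hessian to have a Lipschitz constant of order at least $(n/\varepsilon)^{1/2}$. No way of coupling the constraints improves on smoothing them one at a time, except by a constant factor.

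There is also a consequence for the interpolation conditions used in computing the worst case behaviour of algorithms. For a Lipschitz gradient, conditions on pairs of data points are exact in every dimension (Wells, 1973; Taylor *et al.*, 2017). For a Lipschitz hessian, (1.4) shows that the pairwise conditions (1.3) are accurate to a factor of order $\sqrt n$ and no better.

Testing any fixed number $k$ of points at a time does not help. The proof of Theorem 2 uses only the data at the finitely many points of $E$ in $h\{-1,0,\ldots,p\}^n$. Any $k$ of these are interpolated by $1-\prod_y(1-\beta(x-y))$, where the product is over the chosen points with $P_y=1$, and $\beta$ is a fixed smooth radial function which is 1 near the origin and 0 outside radius $\frac12$. The seminorm of this interpolant is bounded in terms of $k$ and $s$ alone, whereas the whole set requires $cn^{(s-2)/2}$.

Three limitations should be noted. First, the exponent in (1.4) is exact over all closed regions, but has not been determined for convex regions. For a Lipschitz hessian Theorems 1 and 3 place it between $\frac13$ and $\frac12$. Second, the continuation of a convex function need not be convex. Third, the construction in Lemma 1 depends non-linearly on all the data. How closely its bounds can be approached with a few evaluations of $F$ at feasible points is left open.
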